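# Mixed Positive Semidefinite Programming: Short Proofs and a Parallel Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jambulapati, Lee, Li, Padmanabhan and Tian (STOC 2020) claimed a solver for mixed packing and covering semidefinite programs (SDPs) with $O(\log^3(nd\rho)\,\epsilon^{-3})$ iterations, each of polylogarithmic depth. They later reported an error in the iteration bound and left its repair open.

We do not prove that claim in full. We show that **it is false unless $\mathsf{PSPACE}=\mathsf{EXP}$**, already for pure covering SDPs with constant accuracy and polynomial width. Unconditionally, their algorithm can need polynomially many iterations.

We give short proofs of the parts that survive. Their potential theorem, the technical core of their paper, follows in a stronger form from a single matrix congruence. Their iteration bounds for commuting covering matrices, $O(\log^3(nd)\,\epsilon^{-3})$, and for pure packing, $O(\log^2(nd)\,\epsilon^{-2})$, follow from two scalar inequalities.

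## 1 Introduction

A mixed positive SDP consists of positive semidefinite (PSD) *packing* matrices $P_1,\dots,P_d$ of order $n_p$ and PSD *covering* matrices $C_1,\dots,C_d$ of order $n_c$. Write $P(x)=\sum_i x_iP_i$ and $C(x)=\sum_i x_iC_i$. Given an accuracy $\epsilon$, a solver must either return a nonzero $x\ge0$ with
$$\lambda_{\max}(P(x))\le(1+\epsilon)\,\lambda_{\min}(C(x)),\tag{1}$$
or correctly declare infeasible the system
$$C(x)\succeq I,\qquad P(x)\preceq(1-\epsilon)I,\qquad x\ge0.\tag{2}$$
The instance is *pure packing* if $n_c=1$ and *pure covering* if $n_p=1$. Put $n=\max\{n_p,n_c\}$. The *width* is $\rho=\max\{1,\max_i\lambda_{\max}(C_i)/\lambda_{\max}(P_i)\}$.

**Our contribution.** The main claim of [JLLPT20, §1.6] comes with three specializations, and all four rest on a potential theorem. The authors' erratum leaves the potential theorem standing but withdraws the analysis of the iteration count. We address all five statements.

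| Statement in [JLLPT20] | Status here |
|---|---|
| Potential increase bound (their Theorem 4.3) | Short proof of a stronger bound |
| Commuting $C_i$: $O(\log^3(nd)\epsilon^{-3})$ iterations | Proved |
| Pure packing: $O(\log^2(nd)\epsilon^{-2})$ iterations | Proved |
| Pure covering: $O(\log^3(nd\rho)\epsilon^{-2})$ iterations | False unless $\mathsf{PSPACE}=\mathsf{EXP}$ |
| General instances: $O(\log^3(nd\rho)\epsilon^{-3})$ iterations | False unless $\mathsf{PSPACE}=\mathsf{EXP}$ |

### 1.1 Related work

**Positive linear programming.** The potential we use goes back to Young [You01]. The step rule is due to Mahoney, Rao, Wang and Zhang [MRWZ16], who solved mixed positive linear programs in $\tilde O(\epsilon^{-3})$ iterations. For pure packing and covering linear programs, depth $\tilde O(\epsilon^{-1})$ is now known [DK26].

**Positive semidefinite programming.** Pure packing SDPs have width-independent parallel solvers [ALO16, PTZ16]. Jain and Yao [JY12] proposed one for diagonal covering matrices, but their analysis also uses a monotonicity property that fails for matrices. We know of no earlier correct proof of the commuting bound in the table.

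The closest work is [JLLPT20] itself. Our algorithm is theirs, up to the choice of parameters, some tolerance for errors, and a cap on the number of iterations. Lemma 3.2 is their packing argument, which we reprove.

**Hardness.** Our reduction uses low-degree extensions and their restrictions to curves, standard tools from probabilistic proof systems [BFLS91, ALMSS98], together with reversible gates [Tof80]. It was suggested by the refereed games of Feige and Kilian [FK97]. The closest result in form is that of Kalai, Raz and Regev [KRR16], who prove hardness of approximating general linear programs with preprocessing under polylogarithmic-space reductions. The link between convex hulls and covering by rank-one matrices goes back to Elfving [Elf52].

### 1.2 Technical challenges

**Unbounded covering spectrum.** The algorithm controls only the smallest eigenvalue of $C(x)$, so a step can be too large for a Taylor expansion. The proof in [JLLPT20] handles this with an interpolating function, the derivative of the matrix exponential, three classes of eigenvalue pairs, and Grönwall's lemma.

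**Non-monotone gradients.** As $x$ increases, neither $\langle P_i,e^{P(x)}\rangle$ nor $\langle C_i,e^{-C(x)}\rangle$ need be monotone. This is the error in [JLLPT20, Lemmas 5.8 and 5.9].

### 1.3 Our approach

**Shrinking by a congruence.** If $0\preceq S\preceq I$ and $X\succeq0$, the inequality $SXS\preceq X$ can fail. It does hold eigenvalue by eigenvalue, and the potential depends only on eigenvalues. A suitable $S$ reduces the covering bound to the packing bound.

**Removing the packing gradients.** We average the step rule against a feasible solution. The packing gradients then disappear from the analysis, so their monotonicity is never needed.

**Encoding circuits.** Non-commuting covering matrices can simulate a sequential computation, with a constant gap between acceptance and rejection.

### 1.4 Our results

Assume $\epsilon\le1/20$ and set $L=\log(nd/\epsilon)$. Under the standing assumption $\epsilon\ge(nd)^{-3}$ of [JLLPT20], we have $L=O(\log(nd))$.

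**Theorem 1.1 (Iteration bounds).** *Algorithm 1 solves problem (1), (2) in*

- *$O(L^3\epsilon^{-3})$ iterations if the $C_i$ commute, for arbitrary $P_i$;*
- *$O(L^2\epsilon^{-2})$ iterations for pure packing;*
- *$O(dL^2\epsilon^{-2})$ iterations in general.*

The last item proves a bound anticipated in the erratum. An iteration uses the same operations as one in [JLLPT20].

**Theorem 1.2 (Parallel barrier).** *Suppose a deterministic parallel algorithm solves problem (1), (2) in depth polylogarithmic in the input length, on rational pure covering instances with $\epsilon=1/20$ and $\rho\le n^{O(1)}$. Then every problem in $\mathsf P$ can be solved in polylogarithmic space. In particular, $\mathsf{PSPACE}=\mathsf{EXP}$.*

Section 2 states the algorithm, and Section 3 proves the potential theorem. Sections 4 and 5 prove Theorems 1.1 and 1.2.

## 2 Preliminaries

### 2.1 Notation

Matrices are real and symmetric unless they appear as products. We write $\langle A,B\rangle=\operatorname{Tr}[AB]$, use $\preceq$ for the Loewner order, and use $\|\cdot\|$ for the operator or Euclidean norm. Logarithms are natural unless marked. We assume every $P_i\ne0$, as is implicit in the definition of $\rho$.

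### 2.2 Useful facts

- **(F1)** $\operatorname{Tr}e^{A+B}\le\langle e^A,e^B\rangle$, the Golden–Thompson inequality [Gol65, Tho65].
- **(F2)** If $A\preceq B$, then $\operatorname{Tr}e^A\le\operatorname{Tr}e^B$.
- **(F3)** If $\begin{pmatrix}H&B\\B&I\end{pmatrix}\succeq0$, then $B^2\preceq H$, by taking the Schur complement.
- **(F4)** A random vector $v$ satisfies $\mathbb E[vv^\top]\succeq\mathbb E[v]\,\mathbb E[v]^\top$.
- **(F5)** If $A,B\succeq0$, then $\|e^{-A}-e^{-B}\|\le\|A-B\|$. Indeed, the difference equals $\int_0^1e^{-sA}(B-A)e^{-(1-s)B}\,ds$.

### 2.3 Setup

**The potential.** For $\theta\in[0,1]$, let
$$f_\theta(x)=\theta\log\operatorname{Tr}e^{P(x)}+\log\operatorname{Tr}e^{-C(x)}.$$
Note that $f_1(x)\ge\lambda_{\max}(P(x))-\lambda_{\min}(C(x))$. The two gradients and the ideal step at $x$ are
$$p_i=\frac{\langle P_i,e^{P(x)}\rangle}{\operatorname{Tr}e^{P(x)}},\qquad c_i=\frac{\langle C_i,e^{-C(x)}\rangle}{\operatorname{Tr}e^{-C(x)}},\qquad \delta_i^\star=\frac12\max\Big\{0,\,1-\frac{p_i}{c_i}\Big\},$$
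with $\delta_i^\star=0$ when $c_i=0$.

**The algorithm.** Set
$$K=\frac{5L}{\epsilon},\qquad\alpha=\frac1{8K},\qquad R=16K\log(2Knd),\qquad W=\Big\lceil\frac{8R}{\epsilon}\Big\rceil=O(L^2\epsilon^{-2}).$$
The iteration budget is $T=\lceil4K\rceil W$ for commuting $C_i$, $T=W$ for pure packing, and $T=dW$ in general.

> **Algorithm 1.** Start from $x_i^{(0)}=1/(d\operatorname{Tr}P_i)$. For $t=0,\dots,T-1$:
>
> 1. Let $\Lambda=\max\{\lambda_{\max}(P(x^{(t)})),\lambda_{\min}(C(x^{(t)}))\}$. Return $x^{(t)}$ if $\Lambda>K$, and continue if $\Lambda<K/2$. In between, either action is allowed.
> 2. With $\delta^\star$ evaluated at $x^{(t)}$, choose any $\delta_i^{(t)}\ge0$ such that $\delta_i^\star-\epsilon/4\le\delta_i^{(t)}\le\delta_i^\star$.
> 3. Set $x_i^{(t+1)}=(1+\alpha\delta_i^{(t)})\,x_i^{(t)}$.
>
> If nothing was returned, declare (2) infeasible.

The freedom in steps 1 and 2 accommodates approximate computation. It also covers the rule of [JLLPT20], which rounds values $\delta_i^\star<\epsilon/4$ down to zero.

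## 3 Semidefinite Program Potential Analysis

This section assumes no commutativity. Here $K\ge1$ is arbitrary and $\alpha=1/(8K)$.

**Theorem 3.1 (Potential increase bound).** *Let $x\ge0$ satisfy $\lambda_{\max}(P(x))\le K$ and $\lambda_{\min}(C(x))\le K$. Let $x_i'=(1+\alpha\delta_i)x_i$, where $0\le\delta_i\le\delta_i^\star$. Then for all $\theta\in[0,1]$,*
$$f_\theta(x')\le f_\theta(x)+ne^{-K}.$$

Taking $\theta=1-\epsilon$ and $K=4\log(nd\rho)/\epsilon$ gives an increase of at most $(nd\rho)^{-79}$. This implies [JLLPT20, Theorem 4.3], where the bound is $(nd\rho)^{-15}$.

### 3.1 Bounded steps

**Lemma 3.2.** *Let $M_i\succeq0$ satisfy $M=\sum_iM_i\preceq2KI$, and let $\delta_i\in[0,\frac12]$. Put $B=\alpha\sum_i\delta_iM_i$ and $H=\alpha\sum_i\delta_i^2M_i$. For both signs $\sigma=\pm1$,*
$$\operatorname{Tr}e^{\sigma(M+B)}\le\operatorname{Tr}e^{\sigma M}+\langle\sigma B+H,\,e^{\sigma M}\rangle.$$

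*Proof.* Since $\alpha M\preceq I$,
$$\begin{pmatrix}H&B\\B&I\end{pmatrix}\succeq\alpha\sum_i\begin{pmatrix}\delta_i^2&\delta_i\\\delta_i&1\end{pmatrix}\otimes M_i\succeq0,$$
so $B^2\preceq H$ by (F3). As $0\preceq B\preceq I$, we get $e^{\sigma B}\preceq I+\sigma B+B^2\preceq I+\sigma B+H$. Now apply (F1). ∎

### 3.2 Proof of Theorem 3.1

**Packing.** Lemma 3.2 with $M_i=x_iP_i$ and $\sigma=1$, followed by $\log(1+z)\le z$, gives
$$\log\frac{\operatorname{Tr}e^{P(x')}}{\operatorname{Tr}e^{P(x)}}\le\alpha\sum_ix_i\delta_i(1+\delta_i)p_i.\tag{3}$$

**Covering.** Let $\Psi=C(x)$ and $S=s(\Psi)$, where $s(\lambda)=1$ for $\lambda\le2K$ and $s(\lambda)=\sqrt{2K/\lambda}$ otherwise. Then $M=S\Psi S$ is $\Psi$ with its eigenvalues capped at $2K$. We make three observations.

1. For any $X\succeq0$, the matrix $SXS$ has the same eigenvalues as $X^{1/2}S^2X^{1/2}\preceq X$. By (F2), $\operatorname{Tr}e^{-X}\le\operatorname{Tr}e^{-SXS}$.
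2. We have $Se^{-M}S\succeq e^{-\Psi}$. Both sides are functions of $\Psi$. They agree at eigenvalues $\lambda\le2K$, and $2Ke^{-2K}\ge\lambda e^{-\lambda}$ for $\lambda>2K$.
3. We have $\operatorname{Tr}e^{-M}\le\operatorname{Tr}e^{-\Psi}+ne^{-2K}\le(1+ne^{-K})\operatorname{Tr}e^{-\Psi}$, because $\operatorname{Tr}e^{-\Psi}\ge e^{-K}$.

Apply the first observation to $X=C(x')$, and then Lemma 3.2 with $M_i=x_iSC_iS$ and $\sigma=-1$:
$$\operatorname{Tr}e^{-C(x')}\le\operatorname{Tr}e^{-M}-\alpha\sum_ix_i\delta_i(1-\delta_i)\langle C_i,Se^{-M}S\rangle.$$
The other two observations turn this into
$$\log\frac{\operatorname{Tr}e^{-C(x')}}{\operatorname{Tr}e^{-C(x)}}\le ne^{-K}-\alpha\sum_ix_i\delta_i(1-\delta_i)c_i.\tag{4}$$

**Combining the bounds.** If $\delta_i>0$, then $p_i\le(1-2\delta_i)c_i$, and hence $\theta(1+\delta_i)p_i\le(1-\delta_i)c_i$. Adding $\theta$ times (3) to (4) proves the theorem. ∎

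## 4 Convergence Analysis

We return to the parameters of Section 2.3. Lemmas 4.1 and 4.2 together prove Theorem 1.1.

### 4.1 Proof of correctness

**Lemma 4.1.** *Every iterate $x$ satisfies $\lambda_{\max}(P(x))\le\lambda_{\min}(C(x))+2L$. Any returned vector satisfies (1).*

*Proof.* Put $N=nd/\epsilon\ge20$. Then $K\le N^2$, $R\le N^4$ and $T\le N^9$, while $e^K\ge N^{100}$. Thus $Tne^{-K}\le1$.

Since $P(x^{(0)})\preceq I$, we have $f_1(x^{(0)})\le2\log n+1$. By Theorem 3.1, every iterate has $f_1\le2\log n+2\le2L$. This is the first assertion.

On return, $\Lambda\ge K/2$, so $\lambda_{\min}(C(x))\ge K/2-2L\ge2K/5=2L/\epsilon$. Together with the first assertion, this gives (1). ∎

### 4.2 Iteration bound

**Lemma 4.2.** *If (2) is feasible, Algorithm 1 returns a vector.*

*Proof.* Let $y$ satisfy (2), and suppose all $T$ steps are taken.

*No coordinate moves far.* Before each step, $x_i\le K/\lambda_{\max}(P_i)\le Knd\,x_i^{(0)}$. Hence $x_i^{(T)}\le2Knd\,x_i^{(0)}$. Since $1+\alpha\delta\ge e^{\alpha\delta/2}$,
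$$\sum_{t<T}\delta_i^{(t)}\le R\qquad\text{for every }i.\tag{5}$$

*The average coordinate moves at every step.* Feasibility gives $\sum_iy_ic_i\ge1$ and $\sum_iy_ip_i\le1-\epsilon$. The step rule gives $c_i-p_i\le2\delta_i^\star c_i\le(2\delta_i+\epsilon/2)c_i$. Therefore
$$\epsilon\sum_iy_ic_i\le\sum_iy_i(c_i-p_i)\le\sum_iy_ic_i\Big(2\delta_i+\frac\epsilon2\Big),$$
that is,
$$\sum_iy_ic_i^{(t)}\delta_i^{(t)}\ge\frac\epsilon4\sum_iy_ic_i^{(t)}>0\qquad\text{for every }t<T.\tag{6}$$
In each case, (5) and (6) are contradictory.

*General instances.* By (6), each step has some $\delta_i^{(t)}\ge\epsilon/4$. By (5), $T\le4dR/\epsilon<dW$.

*Pure packing.* Here $c_i^{(t)}=C_i$ does not depend on $t$. Summing (6) over $t$ and applying (5) gives $T\le4R/\epsilon<W$.

*Commuting covering matrices.* Put $\mu_i^{(t)}=y_i\langle C_i,e^{-C(x^{(t)})}\rangle$ and $\mu^{(t)}=\sum_i\mu_i^{(t)}$. The $C_i$ are simultaneously diagonalizable and $x^{(t)}$ is nondecreasing, so each $\mu_i^{(t)}$ is nonincreasing in $t$. Multiply (6) by $\operatorname{Tr}e^{-C(x^{(t)})}$ and sum over $W$ consecutive steps. Using (5),
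$$\frac{\epsilon W}4\,\mu^{(s+W)}\le\sum_{t=s}^{s+W-1}\sum_i\mu_i^{(t)}\delta_i^{(t)}\le R\,\mu^{(s)}.$$
So $\mu$ at least halves every $W$ steps.

Let $\Psi=C(x^{(0)})$. Since $y_i\le1/\lambda_{\max}(P_i)\le nd\,x_i^{(0)}$,
$$\mu^{(0)}\le nd\operatorname{Tr}[\Psi e^{-\Psi}]\le n^2d\le e^K.$$
At $t=T-W$ there have been at least $3K$ halvings, so $\mu^{(t)}\le8^{-K}e^K<e^{-K}$. But $C(y)\succeq I$ and a step is taken at time $t$, so $\mu^{(t)}\ge\operatorname{Tr}e^{-C(x^{(t)})}\ge e^{-K}$. ∎

### 4.3 Implementation details

Let $\mathrm{nnz}\ge n$ bound the number of nonzero input entries. An exact iteration costs $O(\mathrm{nnz})$ arithmetic operations and two eigendecompositions.

Suppose now that linear systems in $aI+C(x)$, for $a>0$, can be solved with $O(\mathrm{nnz})$ work, as in [JLLPT20, Assumption 1.1]. We check that their nearly-linear implementation, which builds on [AK07], meets the tolerances of Algorithm 1. It uses two published facts.

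- For every large $k$, some polynomial of degree $k$ in $(1+\lambda/k)^{-1}$ approximates $e^{-\lambda}$ on $[0,\infty)$ with error $O(k2^{-k})$ [OSV12].
- For $X\succeq0$, the average of $g^\top Xg$ over $O(\epsilon^{-2}\log(1/\beta))$ independent standard Gaussian vectors $g$ lies in $(1\pm\epsilon/100)\operatorname{Tr}X$ with probability at least $1-\beta$ [AT11].

Let $\eta=e^{-4K}/\rho$. Every iterate has $P(x)\preceq2KI$. Taylor expansion and the first fact give matrices $A,B$ with $\|A^2-e^{P(x)}\|\le\eta$ and $\|B^2-e^{-C(x)}\|\le\eta$. Each can be applied to a vector with $O(K+\log\rho)$ products or solves.

In each iteration, estimate the traces of $A^2$, $B^2$, $AP_iA$ and $BC_iB$ using $O(L\epsilon^{-2})$ fresh Gaussian vectors. With high probability, all estimates in the run are accurate.

**Step 1.** Return if the estimate of $\operatorname{Tr}A^2$ exceeds $e^{3K/4}$, or if that of $\operatorname{Tr}B^2$ is below $e^{-3K/4}$. Since $\log(3n)\le K/4$, returning implies $\Lambda\ge K/2$ and continuing implies $\Lambda\le K$.

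**Step 2.** Now $\operatorname{Tr}e^{-C(x)}\ge e^{-K}$ and $e^{P(x)}\succeq I$. So using $A^2$ and $B^2$ changes both denominators, and the numerator of $p_i$, by a relative error of at most $n\eta e^K$. Moreover,
$$p_i\ge\frac{\operatorname{Tr}P_i}{ne^K}\ge\frac{\operatorname{Tr}C_i}{n^2\rho e^K}.$$
Hence the error in the numerator of $c_i$ changes $c_i$ by at most $\eta e^K\operatorname{Tr}C_i\le n^2e^{-2K}p_i$. We thus obtain an estimate $r_i$ of $p_i/\max\{p_i,c_i\}$ with additive error at most $\epsilon/4$. The choice $\delta_i=\frac12\max\{0,1-r_i-\epsilon/4\}$ is valid.

For $\epsilon\ge(nd)^{-3}$, an iteration takes $O(\mathrm{nnz}\cdot\log^2(nd\rho)\,\epsilon^{-3})$ work, in $O(\log(nd\rho)/\epsilon)$ parallel rounds of products and solves.

## 5 Hardness of Non-Commuting Covering

Throughout this section, $\epsilon=1/20$ and every $P_i$ is the scalar $3/4$. Both constructions use vectors whose average telescopes to a multiple of a coordinate vector.

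### 5.1 A slow instance

**Proposition 5.1.** *For all large $k$, there is a feasible pure covering instance with $n=k$, $d=k^{20}$ and $\rho\le3k^6$ on which Algorithm 1, with the general budget, does not return during its first $k$ iterations.*

*Proof.* Let $J=I-e_1e_1^\top$ and $D=e_1e_1^\top+k^2J$. Put $v_j=k(e_j-e_{j+1})$ for $j<k$, and $v_k=ke_k$. Define
$$C_j=Dv_jv_j^\top D\quad(j\le k),\qquad C_j=kJ\quad(k<j\le d).$$
Then $\operatorname{Tr}C_j\le2k^6$. The $v_j$ average to $e_1$, so by (F4), placing weight $1/k$ on each of the first $k+1$ variables satisfies (2).

We show by induction on $t<k$ that iteration $t$ is reached with $x_j^{(t)}=4/(3d)$ for all $t<j\le k$. This holds at $t=0$. Assume it at $t$, and write $\Psi=C(x^{(t)})$.

The vector $\psi=D^{-1}\mathbf 1$ has norm at least $1$, and $\psi^\top C_j\psi=0$ for $j<k$. Since $\|x^{(t)}\|_1\le2K=O(\log k)$,
$$\lambda_{\min}(\Psi)\le\psi^\top\Psi\psi\le\frac{4k^2}{3d}+\frac{2K}{k^2}\le1.$$
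By Lemma 4.1, $\Lambda\le1+2L<K/2$, so the algorithm continues.

Let $V=\sum_{t<j\le k}x_j^{(t)}C_j$, so that $\|V\|\le3k^{-13}$. The PSD matrix $\Psi-V$ is block diagonal, and on the coordinates beyond $t+1$ it is a scalar of size at least $k$. For $t+1<j\le k$, the matrix $C_j$ is supported on those coordinates. By (F5) and $\operatorname{Tr}e^{-\Psi}\ge1/e$,
$$c_j\le e\cdot2k^6\,(e^{-k}+3k^{-13})<\tfrac34=p_j.$$
So $\delta_j^{(t)}=0$, which completes the induction. ∎

The same proof applies to the algorithm of [JLLPT20]. It has the same starting point on this instance, and its threshold is also a large multiple of $\log k$. By (6), its early infeasibility test never triggers.

### 5.2 Encoding a circuit

Consider a circuit with $G$ gates and values
$$s_0=0,\qquad s_t=1-s_{a_t}s_{b_t}\quad(1\le t\le G),$$
where $0\le a_t,b_t<t$ are given. Deciding whether $s_G=1$ is the NAND circuit value problem, which is $\mathsf P$-complete under logarithmic-space reductions [Lad75].

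Let $m=\lceil\log_2(G+1)\rceil$, and let $q=O(mG)$ be the least prime with $q-2\ge4m(G+2)$.

**Lemma 5.2.** *In space $O(\log^2G)$, one can construct vectors $v_1,\dots,v_d\in\mathbb Z^n$ and a distinguished coordinate $*$, with $q\le n$, $nd\le2^{O(\log^2G)}$ and $\|v_i\|_1\le2q$, such that:*

- *if $s_G=1$, some convex combination of the $v_i$ equals $\beta e_*$ with $\beta\ge4m$;*
- *if $s_G=0$, some $\phi\in\{0,1\}^n$ has $\phi_*=1$ and $|\langle\phi,v_i\rangle|\le2m$ for all $i$.*

*Proof.* **Polynomials.** Let $\mathbb F=\mathbb F_q$ and $U=\mathbb F\setminus\{0,1\}$. Identify $0,\dots,G$ with their binary expansions in $\{0,1\}^m\subset\mathbb F^m$. Let $\chi_t$ be the multilinear polynomial that equals $1$ at $t$ and $0$ elsewhere on $\{0,1\}^m$.

The state after $t$ gates is encoded by $F_t=\sum_{j\le t}s_j\chi_j$. Thus $F_0=0$ and
$$F_t=F_{t-1}+\big(1-F_{t-1}(a_t)F_{t-1}(b_t)\big)\chi_t.\tag{7}$$
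The $F_t$ appear only in the analysis. The construction never computes them.

**Curves.** Put $a_{G+1}=b_{G+1}=G$. For $1\le t\le G+1$ and $r\in\mathbb F^m$, let
$$\gamma_{t,r}(u)=(1-u)a_t+ub_t+u(1-u)r.$$
This curve passes through $a_t$ at $u=0$ and through $b_t$ at $u=1$. For fixed $u\in U$, the map $r\mapsto\gamma_{t,r}(u)$ is a bijection of $\mathbb F^m$.

Let $\mathcal H$ be the set of univariate polynomials over $\mathbb F$ of degree at most $2m$. It contains the restriction of every multilinear polynomial to each of these curves. For fixed $t\le G$ and $r$, define a map on $\mathcal H$ by
$$h^+=h+\big(1-h(0)h(1)\big)\,\chi_t\circ\gamma_{t,r}.$$
Since $\chi_t(a_t)=\chi_t(b_t)=0$, the polynomials $h^+$ and $h$ agree at $0$ and $1$. So $h$ can be recovered from $h^+$. Injectivity and (7) give
$$h=F_{t-1}\circ\gamma_{t,r}\iff h^+=F_t\circ\gamma_{t,r}.\tag{8}$$

**Vectors.** The coordinates are $*$ and the triples $(t,z,\xi)\in\{0,\dots,G\}\times\mathbb F^m\times\mathbb F$. A triple stands for the assertion $F_t(z)=\xi$. Write
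$$E_t(\gamma,h)=\sum_{u\in U}e_{(t,\gamma(u),h(u))}.$$
For every $r\in\mathbb F^m$, the list $v_1,\dots,v_d$ contains:

- the *start vector* $(q-2)(e_*-e_{(0,r,0)})$;
- the *gate vectors* $E_{t-1}(\gamma_{t,r},h)-E_t(\gamma_{t,r},h^+)$, for all $1\le t\le G$ and all $h\in\mathcal H$;
- the *output vectors* $E_G(\gamma_{G+1,r},h)$, for all $h\in\mathcal H$ with $h(0)=1$.

Each has $\ell_1$ norm at most $2q$. Vectors and coordinates have names of $O(m\log q)=O(\log^2G)$ bits. Any entry can be computed in that much space by looping over $u$.

For the analysis, let $w_t=\sum_ze_{(t,z,F_t(z))}$ be the indicator of the true assertions at time $t$.

**The case $s_G=1$.** For each $r$, select the start vector, the $G$ gate vectors with $h=F_{t-1}\circ\gamma_{t,r}$, and the output vector with $h=F_G\circ\gamma_{G+1,r}$. The last one is in the list because $h(0)=s_G=1$.

The bijection property of the curves gives, for all $t$ and $t'$,
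$$\sum_rE_t(\gamma_{t',r},F_t\circ\gamma_{t',r})=(q-2)w_t.$$
By (8), the $(G+2)q^m$ selected vectors therefore sum to
$$(q-2)\Big[(q^me_*-w_0)+\sum_{t=1}^G(w_{t-1}-w_t)+w_G\Big]=(q-2)q^me_*.$$
Their average is $\beta e_*$ with $\beta=(q-2)/(G+2)\ge4m$.

**The case $s_G=0$.** Take $\phi=e_*+\sum_tw_t$. Then $\langle\phi,E_t(\gamma,h)\rangle$ counts the points of $U$ at which $h$ and $F_t\circ\gamma$ agree. The count is $q-2$ if these polynomials are equal, and lies in $[0,2m]$ otherwise.

- A start vector has inner product $0$ with $\phi$, since $F_0=0$.
- For a gate vector, (8) shows that its two counts both equal $q-2$ or both lie in $[0,2m]$. Their difference has absolute value at most $2m$.
- An output vector has $h(0)=1\ne s_G=F_G(\gamma_{G+1,r}(0))$, so its count is at most $2m$. ∎

### 5.3 Proof of Theorem 1.2

Given a circuit, take the vectors of Lemma 5.2. Let $J=I-e_*e_*^\top$ and $D=e_*e_*^\top+nJ$, and define
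$$P_i=\frac34,\qquad C_i=\frac{Dv_iv_i^\top D}{16m^2}+J.$$
The entries are rationals with $O(\log n)$ bits, computable in space $O(\log^2G)$. The width is $O(n^2q^2)=O(n^4)$.

If $s_G=1$, let $x$ be the weights of the convex combination in Lemma 5.2. Then $P(x)=3/4\le1-\epsilon$, and (F4) gives
$$C(x)\succeq\frac{\beta^2}{16m^2}\,e_*e_*^\top+J\succeq I.$$
So (2) is feasible, and the solver cannot declare it infeasible.

If $s_G=0$, let $\psi=D^{-1}\phi$. Then $\|\psi\|\ge1$, and for every $i$,
$$\psi^\top C_i\psi\le\frac{(2m)^2}{16m^2}+\frac{n-1}{n^2}\le\frac12.$$
Every $x\ge0$ thus has $\lambda_{\min}(C(x))\le\frac12\|x\|_1$, whereas $P(x)=\frac34\|x\|_1$. No nonzero $x$ satisfies (1), so the solver must declare infeasibility.

The solver therefore decides $s_G$. Its input has length $2^{O(\log^2G)}$, so its depth is $\log^{O(1)}G$. We use the standard model of uniform Boolean circuits of bounded fan-in, in which polylogarithmic depth can be simulated in polylogarithmic space [Bor77]. Whenever the simulation needs an input bit, we recompute it from the circuit. This decides the circuit value problem in space $\log^{O(1)}G$, and by completeness all of $\mathsf P$ lies in polylogarithmic space.

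Finally, padding a language in $\mathsf{EXP}$ to exponential length places it in $\mathsf P$. Polylogarithmic space in the padded length is polynomial space in the original length, so $\mathsf{EXP}=\mathsf{PSPACE}$. ∎

Allowing the solver unit-cost rational arithmetic and comparisons does not avoid the barrier. On inputs of length $\ell$, depth $\Delta$ produces numbers of at most $2^{O(\Delta)}\ell$ bits. Each operation on them has Boolean depth $(\Delta+\log\ell)^{O(1)}$.

## 6 Future work

**Polynomial-size reductions.** Our hard instances have quasi-polynomial size. A logarithmic-space reduction would weaken the assumption needed for the barrier to $\mathsf P\ne\mathsf{NC}$.

**Beyond commutativity.** Lemma 4.2 uses commutativity only to show that $\langle C_i,e^{-C(x)}\rangle$ does not increase along the run. It would be useful to identify other natural families in which this holds approximately.

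## References

- [AK07] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC 2007.
- [ALMSS98] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.
- [ALO16] Z. Allen-Zhu, Y. T. Lee and L. Orecchia. Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver. SODA 2016.
- [AT11] H. Avron and S. Toledo. Randomized algorithms for estimating the trace of an implicit symmetric positive semi-definite matrix. *J. ACM* 58, 2011.
- [BFLS91] L. Babai, L. Fortnow, L. Levin and M. Szegedy. Checking computations in polylogarithmic time. STOC 1991.
- [Bor77] A. Borodin. On relating time and space to size and depth. *SIAM J. Comput.* 6, 1977.
- [DK26] J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805.
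- [Elf52] G. Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23, 1952.
- [FK97] U. Feige and J. Kilian. Making games short. STOC 1997.
- [Gol65] S. Golden. Lower bounds for the Helmholtz function. *Phys. Rev.* 137, 1965.
- [JLLPT20] A. Jambulapati, Y. T. Lee, J. Li, S. Padmanabhan and K. Tian. Positive semidefinite programming: mixed, parallel, and width-independent. STOC 2020. Version with erratum: arXiv:2002.04830.
- [JY12] R. Jain and P. Yao. A parallel approximation algorithm for mixed packing and covering semidefinite programs. arXiv:1201.6090.
- [KRR16] Y. T. Kalai, R. Raz and O. Regev. On the space complexity of linear programming with preprocessing. ITCS 2016.
- [Lad75] R. Ladner. The circuit value problem is log space complete for P. *SIGACT News* 7, 1975.
- [MRWZ16] M. Mahoney, S. Rao, D. Wang and P. Zhang. Approximating the solution to mixed packing and covering LPs in parallel $\tilde O(\epsilon^{-3})$ time. ICALP 2016.
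- [OSV12] L. Orecchia, S. Sachdeva and N. Vishnoi. Approximating the exponential, the Lanczos method and an $\tilde O(m)$-time spectral algorithm for balanced separator. STOC 2012.
- [PTZ16] R. Peng, K. Tangwongsan and P. Zhang. Faster and simpler width-independent parallel algorithms for positive semidefinite programming. arXiv:1201.5135.
- [Tho65] C. Thompson. Inequality with applications in statistical mechanics. *J. Math. Phys.* 6, 1965.
- [Tof80] T. Toffoli. Reversible computing. ICALP 1980.
- [You01] N. Young. Sequential and parallel algorithms for mixed packing and covering. FOCS 2001.
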